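# Calibration and Falsifiability: One Posterior Fit Suffices for Asymptotically Linear Checks of Conditionally I.I.D. Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior predictive checks can lose most of their power as a model is expanded. The standard repair calibrates them by refitting the model to many simulated datasets. We show that these refits are asymptotically unnecessary when the observations are i.i.d. given the parameter and the test statistic is asymptotically linear with an estimable influence function, as is any sum of terms with bounded kurtosis. Nothing else is assumed about the likelihood, the prior or the dimension. After a random, vanishing fraction of the data is discarded, the posterior distribution of the conditional $p$-value behaves as in a normal location model with one observation and an unknown prior. Null replicates can therefore be produced by reweighting and shifting the draws from a single fit. The resulting $p$-values are asymptotically uniform under the prior predictive distribution. Against local alternatives in the direction of the statistic, the procedure is arbitrarily close to optimal among universally valid checks based on a fixed number of posterior draws of the conditional $p$-value. An example shows that the random deletion cannot be omitted in general.

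## 1 Introduction

Enlarging a Bayesian model often makes it harder to check. A flexible posterior adapts to the features that a test statistic was chosen to examine, and the posterior predictive $p$-value then concentrates near $1/2$. Cademartori (2023) calls this the falsifiability challenge of model expansion and asks how it can be addressed in general. That paper measures falsifiability by the power of the ordinary check relative to its calibrated version. It treats the calibrated version as out of reach, since each calibration replicate needs a new fit.

The known ways around this cost either sacrifice power or rely on regular parametric asymptotics. Expansion readily leads outside the regular case, to mixtures, shrinkage priors, unidentified parameters and dimensions that grow with the sample. This raises two questions.

**(Question 1) Can a check be calibrated from one fit, however complex the model?**

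**(Question 2) How much power can such a check retain?**

We answer both asymptotically, for conditionally i.i.d. data and asymptotically linear statistics with estimable influence functions. Theorem 1 reduces every such checking problem to a one-dimensional normal location problem. Theorem 2 uses the same structure to answer Question 1 affirmatively. Theorem 3 shows that the construction is nearly optimal against local alternatives. Theorem 4 shows that it reproduces the fully calibrated $p$-value when the relevant posterior is asymptotically normal with a constant variance below one.

### 1.1 Models and Expansions

For each $n$, a model consists of a prior for $\Theta$ and a family of distributions $P_\theta$. Given $\Theta$, the observations $Y_1,Y_2,\dots$ are i.i.d. from $P_\Theta$. All spaces are standard Borel.

The spaces, prior, likelihood and statistic may all change arbitrarily with $n$. In particular, the model at stage $n$ may result from any number of expansions that preserve the conditional i.i.d. structure. Latent variables attached to individual observations are integrated out in $P_\theta$.

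Fix integers $m=m_n$ with

$$m/\sqrt n\to\infty,\qquad m/n\to0 .$$

Draw $N$ uniformly from $\{n-m+1,\dots,n\}$, independently of everything else. The model is fitted once, to $D=(N,Y_1,\dots,Y_N)$. The null distribution $\mathbb P$ is the joint law of all these variables, so that $D$ follows the prior predictive distribution.

### 1.2 Calibration and Falsifiability

For a statistic or discrepancy $T$, the conditional $p$-value is

$$p_T(D\mid\theta)=P_\theta\{T(D^{\rm rep},\theta)\ge T(D,\theta)\}.$$

The replicate $D^{\rm rep}$ has the same size as $D$ and may share its covariates. We break ties with an independent uniform variable, regarded as part of the observations. Then

$$Z=-\Phi^{-1}\big(p_T(D\mid\Theta)\big)$$

is exactly standard normal given $(\Theta,N)$. Our basic object is

$$\xi_n=\text{the posterior distribution of } Z \text{ given } D .$$

Evaluating $Z$ at posterior draws of $\Theta$ gives draws $Z_1,Z_2,\dots$ from $\xi_n$. The posterior predictive $p$-value is $p_T=\int\Phi(-z)\,\xi_n(dz)$. The calibrated $p$-value $p_T^{\rm cal}$ is the null distribution function of $p_T$, evaluated at the observed value.

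### 1.3 Related Work

Posterior predictive $p$-values were developed by Meng (1994) and Gelman et al. (1996), among others. Meng proved that $\mathbb P(p_T\le\alpha)\le2\alpha$, and Barber and Ramdas (2026) give related finite-sample guarantees for Monte Carlo tests. Four lines of work seek uniform $p$-values.

1. **Refitting.** Hjort et al. (2006) introduced calibration by double simulation. Paganin and de Valpine (2023) reduce its cost with short chains, but still run a chain for each replicate.
2. **Regular asymptotics.** Bayarri and Berger (2000) proposed the partial posterior predictive $p$-value. Robins et al. (2000) proved it asymptotically uniform in regular parametric models of fixed dimension, and derived local power formulas and corrections there. These are the closest results to ours. Their guarantee holds at each parameter value. Ours averages over the prior, as that of $p_T^{\rm cal}$ does, and needs no regularity of the model.
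3. **Sampling or splitting.** Checks based on one posterior draw are exactly calibrated (Johnson, 2007; Gosselin, 2011; Covington and Miller, 2025), but can lose much power, as Section 2 shows. Split and holdout checks (Li and Huggins, 2022; Moran et al., 2024) fit and test on different parts of the data.
4. **Conditioning.** Bhaduri et al. (2025) condition on posterior draws and obtain approximate frequentist validity for arbitrary statistics. Their method samples datasets from a density involving the marginal likelihood, and its error bound depends on the model.

Our proofs borrow several ideas. Exponential tilting is central to Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015), who require the prior to be nearly invariant under the tilt. We need no such condition, because we carry out the tilt on the data. Averaging over a random amount of information is the device behind Montanari's (2008) pinning lemma, and the value of a few extra observations was studied by Le Cam (1974). Our invariance is analogous to the stochastic stability of Aizenman and Contucci (1998). The conditioning step combines Gaussian randomization (Rasines and Young, 2023) with the construction of Besag and Clifford (1989).

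### 1.4 Outline of Paper

Section 2 develops the idea in a toy model. Section 3 gives the definitions and main results, Section 4 works through three examples, and Section 5 concludes. Full proofs are in the appendices.

### 1.5 Notation

The standard normal law, density and distribution function are $\gamma$, $\varphi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\xi(f)=\int f\,d\xi$ and use $\Rightarrow$ for convergence in distribution. Normal laws are parametrized by mean and variance. Limits are as $n\to\infty$ unless stated otherwise.

## 2 A Toy Location Example

Let $X\mid\vartheta\sim{\rm normal}(\vartheta,1)$ with a proper prior $\vartheta\sim\nu$, and take $T=X$. Then $Z=X-\vartheta$. We call this a *normal location model*.

Suppose first that $\nu={\rm normal}(0,\rho/(1-\rho))$, so that the posterior of $Z$ is ${\rm normal}((1-\rho)X,\rho)$. If the data are shifted by $h>0$, three tests with threshold $\alpha$ have the following powers. The last column takes $\rho=0.9$, $h=8$ and $\alpha=0.05$.

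| Test | Power | Value |
|---|---|---|
| Posterior predictive | $\Phi\big(h\sqrt{1-\rho}-z_\alpha\sqrt{(1+\rho)/(1-\rho)}\big)$ | $<10^{-5}$ |
| One posterior draw | $\Phi\big(h(1-\rho)-z_\alpha\big)$ | $0.20$ |
| Calibrated | $\Phi\big(h\sqrt{1-\rho}-z_\alpha\big)$ | $0.81$ |

Now let $\nu$ be arbitrary, and let $\xi$ be the posterior of $Z$. Define

$$L_a(\xi)=\int e^{az-a^2/2}\,\xi(dz),\qquad (S_a\xi)(f)=\frac{\int f(z-a)\,e^{az-a^2/2}\,\xi(dz)}{L_a(\xi)} .\tag{1}$$

Since $\varphi(z)e^{az-a^2/2}=\varphi(z-a)$, the measure $S_a\xi$ is the posterior that we would have obtained from the observation $X-a$. Likewise $L_a(\xi)$ is the ratio of the prior predictive densities at $X-a$ and at $X$. In this model, one fit determines the fits to all other datasets, together with their relative probabilities.

A general model has no such translation. Changing its data moves the posterior in many directions at once. We will show that the distributional consequences of (1) nevertheless survive.

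## 3 Calibration from a Single Fit

**Informal Theorem 1.** *For conditionally i.i.d. data and an asymptotically linear statistic with an estimable influence function, the operations in (1) can replace refitting. After a small random deletion, this holds asymptotically under the prior predictive distribution for every likelihood and every prior.*

### 3.1 Background

Let $\mathcal M$ be the set of probability measures on $\mathbb R$ with $\xi(e^{cz^2})<\infty$ for all $c<1/2$. We say that $\xi_j\to\xi$ in $\mathcal M$ if $\xi_j(f)\to\xi(f)$ for every continuous $f$ that is $O(e^{cz^2})$ for some $c<1/2$. Since $\mathbb E\xi_n=\gamma$, we have $\xi_n\in\mathcal M$ almost surely. The maps in (1) are continuous on $\mathbb R\times\mathcal M$ and satisfy

$$S_aS_b=S_{a+b},\qquad L_a(S_b\xi)=L_{a+b}(\xi)/L_b(\xi).\tag{2}$$

A *summary* is a continuous function $F:\mathcal M\to\mathbb R$. Two examples are $\log L_h$ and the probit of the posterior predictive $p$-value,

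$$F_{\rm pp}(\xi)=-\Phi^{-1}\Big(\int\Phi(-z)\,\xi(dz)\Big).$$

### 3.2 Definitions for the Main Results

#### 3.2.1 Statistics

We assume the following throughout.

**(A1) Asymptotic linearity.** There are functions $\ell_\theta$, with mean $0$ and variance $1$ under $P_\theta$, such that $\ell_\Theta(Y_1)^2$ is uniformly integrable over $n$ and

$$Z=N^{-1/2}\sum_{i\le N}\ell_\Theta(Y_i)+o_{\mathbb P}(1).$$

**(A2) Estimable influence function.** For some $k=o(n)$, there is a function $\hat g$ computed from $Y_1,\dots,Y_k$ such that $\hat g(Y_{k+1})-\ell_\Theta(Y_{k+1})\to0$ in probability.

No rate is required in (A2), and $\hat g$ appears only in the proofs. For a sum $T=\sum_i t(Y_i)$, both assumptions follow from a moment bound, even if $P_\Theta$ cannot be estimated (Section 4.1).

#### 3.2.2 Alternatives

**Definition 1 (Expansion along $T$).** For $h\in\mathbb R$, let $\mathbb P_h$ be the law of $(\Theta,D)$ with density $e^{hZ-h^2/2}$ relative to $\mathbb P$.

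This changes the likelihood and leaves the prior alone. It is an expansion in the sense of Cademartori (2023), with a new parameter $\Lambda=h$ and the base model at $\Lambda=0$. Any alternative whose log likelihood ratio is $hZ-h^2/2+o_{\mathbb P}(1)$ merges with $\mathbb P_h$ in total variation. This covers the usual local alternatives with score $\ell_\theta$.

By Bayes' rule, the likelihood ratio of $D$ is $L_h(\xi_n)$, and the $\mathbb P_h$-posterior of $Z-h$ is $S_h\xi_n$. Jensen's inequality gives $\mathbb E L_h(\xi_n)^2\le e^{h^2}$.

#### 3.2.3 Virtual Refits

**Definition 2 (One-fit $p$-values).** Fix $\delta\in(0,1]$ and draw independent standard normal variables $G,G'$. For $\xi\in\mathcal M$, let $q$ be the probability density

$$q(a)\propto\varphi(G+\delta a)\,L_a(\xi).$$

We call $S_a\xi$, with $a\sim q$, a *virtual refit*. For a summary $F$, set

$$p^F(\xi)=\int\Phi\Big(\frac{F(S_a\xi)-F(\xi)}{\delta}-G'\Big)q(a)\,da,\qquad p^\circ(\xi)=\int_{-\infty}^0q(a)\,da .$$

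Thus $p^F$ ranks the observed summary among those of the virtual refits, with a small jitter to break ties.

In practice $\xi$ is the empirical distribution of draws $Z_1,\dots,Z_B$. Put $x_j=(Z_j-\delta G)/\sqrt{1+\delta^2}$. Then $q$ is a mixture of the laws ${\rm normal}\big(x_j/\sqrt{1+\delta^2},\,1/(1+\delta^2)\big)$ with weights proportional to $e^{x_j^2/2}$. Each virtual refit costs $O(B)$ operations, and

$$p^\circ=\frac{\sum_j e^{x_j^2/2}\,\Phi(-x_j)}{\sum_j e^{x_j^2/2}} .\tag{3}$$

Formula (3) is a jittered form of the partial posterior predictive $p$-value.

### 3.3 Main Results

Let $\mathcal N_J$ be the set of mixtures, over proper priors $\nu$, of the law of $(X-\vartheta_1,\dots,X-\vartheta_J)$. Here $X$ follows the normal location model with prior $\nu$, and the $\vartheta_j$ are independent draws from its posterior.

**Theorem 1 (Reduction to a location model).** *Assume (A1) and (A2). For every fixed $J$, let $Z_1,\dots,Z_J$ be independent draws from $\xi_n$. The Prokhorov distance between their joint null law and $\mathcal N_J$ tends to zero.*

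In the next three theorems, the $p$-values may be evaluated either at $\xi_n$ or at the empirical distribution of $B_n$ independent draws from it, where $B_n\to\infty$ at any rate.

**Theorem 2 (Calibration).** *Assume (A1) and (A2). For every $\delta\in(0,1]$ and every summary $F$, both $p^F$ and $p^\circ$ converge in distribution to ${\rm uniform}(0,1)$ under $\mathbb P$.*

**Theorem 3 (Power).** *Assume (A1) and (A2). Fix $h\in\mathbb R$, $\alpha\in(0,1)$ and $\delta\in(0,1]$, and take $F=\log L_h$.*

*(a) Let $\tau:\mathbb R^J\to[0,1]$ be an upper semicontinuous test whose level is at most $\alpha$ in every normal location model. Then*

$$\mathbb P_h(p^F\le\alpha)\ \ge\ \mathbb E_h\,\tau(Z_1,\dots,Z_J)-2\delta-e^{h^2/2}\sqrt{(2J+1)\delta}-o(1).$$

*(b) Let $\tau_n$ be any tests based on $D$, using any amount of computation, with level at most $\beta$. Then*

$$\mathbb P_h(p^F\le\alpha)\ \ge\ \mathbb E_h\,\tau_n-\beta/\alpha-(2+|h|)\delta-o(1).$$

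**Theorem 4 (Agreement with full calibration).** *Assume (A1) and (A2). Suppose every limit in distribution of $\xi_n$ is almost surely normal with variance $\rho$, for a constant $\rho\in[0,1)$. Let $p$ be $p^\circ$, or $p^F$ with $F=F_{\rm pp}$ or $F=\log L_{h'}$ for some $h'>0$. Then for every $h\in\mathbb R$,*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb E_h\,|p-p_T^{\rm cal}|=0 .$$

*For $h>0$, the power of $\{p\le\alpha\}$ tends in the same iterated limit to $\Phi(h\sqrt{1-\rho}-z_\alpha)$. This is the limiting power of the most powerful level-$\alpha$ test based on $D$.*

All four theorems rest on one invariance.

**Proposition 1 (Shift stability).** *Assume (A1) and (A2). The laws of $\xi_n$ are tight on $\mathcal M$. Every limit in distribution $\xi$ satisfies $\mathbb E\xi=\gamma$ and*

$$\mathbb E\big[L_h(\xi)\,H(S_h\xi)\big]=\mathbb E\,H(\xi)\tag{4}$$

*for all $h\in\mathbb R$ and all bounded measurable $H$.*

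*Sketch of proof.* Rejection sampling turns a sample from $P_\theta$ into a sample from a slightly tilted distribution, and back again, without knowledge of $\theta$. Each conversion wastes roughly $\sqrt n$ observations. The tilted experiment therefore lies between two untilted experiments of nearly equal size.

Posterior variance decreases on average with the sample size. For most $N$ in a window much longer than $\sqrt n$, these experiments must then give nearly the same posterior for a given scalar. Hence $S_h\xi_n$ under $\mathbb P_h$ has the same limit as $\xi_n$ under $\mathbb P$, which is (4). Appendix B gives the full proof, and Appendices C and D deduce the theorems. ∎

*Remarks.*

1. A continuous test that is asymptotically valid in all our models must satisfy the level condition of Theorem 3(a). To see this, take $Y_i\sim{\rm normal}(\vartheta/\sqrt n,1)$ with $\vartheta\sim\nu$ and $T=\sum_iY_i$. The condition also holds for the one-draw check and for the average of $J$ conditional $p$-values with Meng's threshold $\alpha/2$.
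2. Theorem 3(b) applies to $p_T^{\rm cal}$. If the calibrated check detects $\mathbb P_h$ with both error probabilities sufficiently small, then so does the one-fit check with small $\delta$. No normality is needed.
3. Cademartori's falsifiability mutual information at sample size $j$ is $I^{fa}_j=-I(\Theta;Y_{j+1},\dots,Y_{2j}\mid Y_1,\dots,Y_j)$. The theorems allow it to diverge at any rate. If $|I^{fa}_{\lfloor n/3\rfloor}|=o(\sqrt n)$, they also hold with no deletion, that is, with $N=n$ (Appendix B).

#### 3.3.1 Implications for Model Expansion

Within our setting, expansion can remove information, but it cannot force us to refit in order to calibrate.

The information that remains has a simple description. The mean of $\xi_n$ is the score for $\Lambda$ at zero, so the Fisher information for $\Lambda$ is exactly $1-\mathbb E\,{\rm Var}(Z\mid D)$. Moreover, $q$ is the posterior density of $\Lambda$ under a diffuse, randomly centered normal prior, and $p^\circ$ is the posterior probability that $\Lambda\le0$. The calibrated check thus falsifies the current model by identifying the parameter of the next expansion. Theorem 2 says that this posterior probability is asymptotically a valid $p$-value, however irregular the remaining parameters are.

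## 4 Example Computations

### 4.1 Example 1: Sums in Arbitrary Models

**Models.** Take any model from Section 1.1 and $T=\sum_{i\le N}t(Y_i)$. Let $\ell_\theta$ be $t$ standardized under $P_\theta$, where the variance is assumed positive and finite. Suppose that $\mathbb E\,\ell_\Theta(Y_1)^4\le K$. The model may be a mixture, a nonparametric density model, or a hierarchical model in which each $Y_i$ is a whole group and replicates redraw the group effects.

**Comparison with Theorem 2.** The Berry–Esseen theorem, applied given $\Theta$, yields (A1). For (A2), standardize $t$ by its sample mean and standard deviation over the first $\lceil\sqrt n\rceil$ observations, and apply Chebyshev's inequality. Since we may choose a nearly worst model at each $n$, Theorem 2 gives

$$\sup\ \sup_{0\le\alpha\le1}\big|\mathbb P(p^F\le\alpha)-\alpha\big|\to0 .$$

The outer supremum is over all sample spaces, likelihoods, priors and functions $t$ satisfying the kurtosis bound. In particular, the sample size and number of draws needed for a given accuracy do not depend on the dimension of the model.

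### 4.2 Example 2: Regression

**Models.** Let $Y_i=(X_i,R_i)$ with i.i.d. covariates and $R_i=r_\Theta(X_i)+e_i$, where $e_i$ is independent standard normal noise. Replicates keep the covariates fixed. The covariate law enters neither the posterior nor the $p$-values, so it need not be known.

To test an omitted interaction $u$, take $T=\sum_iu(X_i)R_i$. Assume $u$ is bounded uniformly in $n$, is almost surely nonzero, and has $\mathbb Eu(X_1)^2=1$.

**Comparison with Theorem 2.** Here $Z=\sum_iu(X_i)e_i\big/\sqrt{\sum_iu(X_i)^2}$, so (A1) holds with $\ell_\Theta(Y_i)=u(X_i)e_i$. For the discrepancy $\sum_i(R_i-r_\theta(X_i))^2$, it holds with $\ell_\Theta(Y_i)=(e_i^2-1)/\sqrt2$. In both cases, (A2) holds if $r_\Theta$ at a new covariate can be estimated consistently, at any rate, from $o(n)$ observations.

### 4.3 Example 3: A Model That Requires Deletion

**Models.** We use Shamir's (1979) secret sharing scheme. Let $n$ be even, and let $\mathbb F$ be a field of characteristic two with at least $n^3$ elements. Let $\Theta$ be a uniformly random polynomial over $\mathbb F$ of degree less than $n/2$. Let $\vartheta\in\{-1,1\}$ be a balanced function of $\Theta(0)$.

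An observation is $(C,V,C\,\Theta(V))$. Given $\Theta$, the variable $V$ is uniform on $\mathbb F\setminus\{0\}$, and independently $C\sim{\rm Bernoulli}\big((1+\vartheta/\sqrt n)/2\big)$. Take $T=\sum_iC_i$, which falls under Example 1, but set $N=n$.

**Comparison with Theorem 2.** With probability tending to one, the $V_i$ are distinct. The polynomial values then determine $\vartheta$ if $T\ge n/2$, and say nothing about it otherwise.

In the limit, $(2T-n)/\sqrt n$ becomes $X=\vartheta+Z$. If $X\ge0$, then $\xi$ is a point mass at $Z$. If $X<0$, it is the usual two-point posterior. As $\delta\to0$, the limit of $p^\circ$ tends to $\Phi(-Z)$ in the first case. In the second it tends to $\{\Phi(1-X)+\Phi(-1-X)\}/2>1/2$. Therefore

$$\lim_{\delta\to0}\lim_{n\to\infty}\mathbb P(p^\circ\le1/2)=\tfrac14+\tfrac12\Phi(-1)\approx0.33 .$$

So Theorem 2 fails without deletion. Randomizing $N$ prevents a model from placing such a threshold exactly at the sample size in use.

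## 5 Conclusions

For conditionally i.i.d. data and statistics satisfying (A1) and (A2), the cost of calibration need not limit the falsifiability of an expanded model. The conditional p-values from one fit, which are usually just averaged, suffice to build their own asymptotic reference distribution.

Our results have several limits. They give no convergence rate, and the number of draws needed may grow quickly as $\delta$ decreases. They assume exact posterior draws and exact conditional $p$-values. Calibration is with respect to the prior predictive distribution, and the power statements concern local alternatives in the direction of the statistic. Dependent data, general fixed designs and statistics such as sample extremes are not covered.

## Appendix A: Basic Facts

**Lemma 1.** *(i) The space $\mathcal M$ is Polish. Random measures with mean measure $\gamma$ form a tight family in $\mathcal M$, and their limits also have mean measure $\gamma$.*

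*(ii) Suppose $\xi_n\Rightarrow\xi$, the sequence $\xi_n'$ is tight, and $\xi_n(e^{itz})-\xi_n'(e^{itz})\to0$ in probability for every $t$. Then $(\xi_n,\xi_n')\Rightarrow(\xi,\xi)$.*

*(iii) For fixed $G,G',\delta$ and summary $F$, the functions $p^F$ and $p^\circ$ are continuous on $\mathcal M$.*

*Proof.* (i) Choose positive $c_i\uparrow1/2$. The map $\xi\mapsto(e^{c_iz^2}\xi)_i$ identifies $\mathcal M$ with a closed subset of a countable product of spaces of finite measures, each with the weak topology. So $\mathcal M$ is Polish.

Sets of the form $\{\xi:\xi(e^{c_iz^2})\le C_i\text{ for all }i\}$ are compact by Prokhorov's theorem, because the bound at $i+1$ controls the tails at $i$. If $\mathbb E\xi=\gamma$, Markov's inequality bounds the probability of leaving this set by $\sum_i\gamma(e^{c_iz^2})/C_i$, which can be made arbitrarily small. The mean measure passes to the limit on bounded continuous functions.

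(ii) In any joint limit, the two characteristic functions agree almost surely at all rational $t$. Hence the two measures agree.

(iii) The normalizing constant of $q$ is a multiple of $\xi\big(\exp\{(z-\delta G)^2/(2+2\delta^2)\}\big)$, which is positive and continuous on $\mathcal M$. If $\xi_j\to\xi$, the corresponding densities therefore converge pointwise, and in $L^1$ by Scheffé's lemma. The other factor in $p^F$ is bounded and converges pointwise in $a$. ∎

We also use an elementary fact. If two joint laws are at total variation distance $d$, their conditional laws given the first coordinate are at expected distance at most $2d$, under either marginal.

## Appendix B: Proof of Proposition 1

Tightness and the mean measure follow from Lemma 1. Pass to a subsequence along which $\xi_n\Rightarrow\xi$. Fix $h$ and put $\varepsilon=h/\sqrt n$.

**Step 1: Truncation.** Choose $M=M_n\to\infty$ so slowly that $M^3\le m/\sqrt n$ and

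$$M^2\,\mathbb E\min\{1,(\hat g-\ell_\Theta)^2(Y_{k+1})\}\to0 .$$

This is possible by (A2). Put $r=\lceil M^2\sqrt n\rceil$. Then

$$M\sqrt n/r\to0,\qquad r/m\to0,\qquad M^3/\sqrt n\to0,\tag{5}$$

and $N-r>k$ for large $n$.

Let $g$ be $\hat g$ clipped to $[-M,M]$. The choice of $M$ makes $g$ close in $L^2$ to the clipped version of $\ell_\Theta$. Uniform integrability then gives

$$\mathbb E\,(g-\ell_\Theta)^2(Y_{k+1})\to0 .\tag{6}$$

Let $\mathcal C=\sigma(\Theta,N,Y_1,\dots,Y_k)$. Let $\mu$ and $\sigma^2$ be the mean and variance of $g$ under $P_\Theta$. By (6), $\sigma^2\to1$ in probability. Define

$$W(D)=\frac{\sqrt n}{N-k}\sum_{k<i\le N}g(Y_i),\qquad U=\sqrt n\,\mu .$$

Given $\mathcal C$, the terms $g(Y_i)-\mu-\ell_\Theta(Y_i)$ with $i>k$ are independent and centered. So (A1), (6) and $(N-k)/n\to1$ imply

$$Z=W(D)-U+o_{\mathbb P}(1).\tag{7}$$

**Step 2: A tilted experiment.** Let $\tilde P_\Theta\propto e^{\varepsilon g}P_\Theta$. Let $\tilde{\mathbb P}$ be the law of $(\Theta,D)$ under which $(\Theta,N,Y_1,\dots,Y_k)$ is distributed as before and the remaining observations are conditionally i.i.d. from $\tilde P_\Theta$.

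Put $\kappa(s)=\log\int e^{s(g-\mu)}dP_\Theta$. For $|s|\le|\varepsilon|$, the tilted density lies between $e^{-2|\varepsilon|M}$ and $e^{2|\varepsilon|M}$. Hence $\kappa''(s)=\sigma^2(1+O(|\varepsilon|M))$ uniformly on this range, and

$$n\kappa(\varepsilon)\to h^2/2,\qquad\sqrt n\,\kappa'(\varepsilon)\to h\tag{8}$$

in probability. By (7) and (8),

$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\varepsilon\sum_{k<i\le N}\{g(Y_i)-\mu\}-(N-k)\kappa(\varepsilon)=hZ-\frac{h^2}2+o_{\mathbb P}(1).$$

Both $d\tilde{\mathbb P}/d\mathbb P$ and $e^{hZ-h^2/2}$ have mean one, and the latter is uniformly integrable. Therefore

$$d_{\rm TV}(\tilde{\mathbb P},\mathbb P_h)\to0 .\tag{9}$$

In particular, (7) also holds under $\tilde{\mathbb P}$.

**Step 3: Coupling.** Using independent uniform variables, accept each $Y_i$ with $i>k$ with probability $e^{\varepsilon g(Y_i)-|\varepsilon|M}$. Each rejection has probability at most $2|\varepsilon|M$, and accepted values have law $\tilde P_\Theta$ given $\mathcal C$.

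Form $\tilde D$ from $D$ by replacing the rejected observations, in order, with accepted observations of index greater than $N$. Then $(\Theta,\tilde D)\sim\tilde{\mathbb P}$. Given $\mathcal C$, the pairs $(Y_i,\tilde Y_i)$ for $k<i\le N$ are i.i.d., and their two entries differ with probability at most $2|\varepsilon|M$.

Thus $W(\tilde D)-W(D)$ has conditional mean $\sqrt n\,\kappa'(\varepsilon)$ and conditional variance $O(|\varepsilon|M^3)$. By (5) and (8),

$$W(\tilde D)-W(D)\to h\quad\text{in probability}.\tag{10}$$

Let $A$ be the event that at most $r$ of the indices $k+1,\dots,N+r$ are rejected. On $A$, the dataset $\tilde D$ uses only $Y_1,\dots,Y_{N+r}$. Markov's inequality gives $\mathbb P(A^c)\le2|\varepsilon|M(n+r)/r\to0$.

**Step 4: Comparing posteriors.** Fix $t$ and set $\psi=e^{-itU}$. This is a function of $\Theta$ and $Y_1,\dots,Y_k$, and it does not depend on $N$. For $j\ge k$, define

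$$\psi_j=\mathbb E[\psi\mid Y_1,\dots,Y_j],\qquad \mathcal R_j=\mathbb E|\psi-\psi_j|^2 .$$

Also define $\tilde\psi=\mathbb E[\psi\mid\tilde D]$ and $\tilde{\mathcal R}=\mathbb E|\psi-\tilde\psi|^2$. The numbers $\mathcal R_j$ are nonincreasing and lie in $[0,1]$. Averaging over the $m$ values of $N$ and telescoping gives

$$\mathbb E(\mathcal R_{N-r}-\mathcal R_{N+r})\le2r/m\to0 .\tag{11}$$

To bound $\tilde{\mathcal R}$, we undo the tilt. With fresh uniform variables, accept each $\tilde Y_i$, $k<i\le N$, with probability $e^{-\varepsilon g(\tilde Y_i)-|\varepsilon|M}$. Given $\mathcal C$ and the acceptance indicators, the accepted values are i.i.d. from $P_\Theta$.

With probability $1-o(1)$, at most $r$ values are rejected. In that case, apply the estimator $\psi_{N-r}$ to $Y_1,\dots,Y_k$ and the first $N-r-k$ accepted values. Otherwise, output zero. This is a randomized estimator of $\psi$ based on $\tilde D$, so its risk is at least the Bayes risk. Hence

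$$\tilde{\mathcal R}\le\mathbb E\,\mathcal R_{N-r}+o(1).\tag{12}$$

Next, $\tilde\psi\mathbf 1_A$ is a function of $N$, of $Y_1,\dots,Y_{N+r}$ and of the uniform variables from Step 3. The conditional expectation of $\psi$ given all of these is $\psi_{N+r}$. By orthogonality,

$$\mathbb E|\tilde\psi\mathbf 1_A-\psi_{N+r}|^2=\mathbb E|\tilde\psi\mathbf 1_A-\psi|^2-\mathbb E\,\mathcal R_{N+r}\le\tilde{\mathcal R}+\mathbb P(A^c)-\mathbb E\,\mathcal R_{N+r}.$$

The right side tends to zero by (11) and (12). Also $\mathbb E|\psi_N-\psi_{N+r}|^2=\mathbb E(\mathcal R_N-\mathcal R_{N+r})\to0$. We conclude that

$$\tilde\psi-\psi_N\to0\quad\text{in probability}.\tag{13}$$

**Step 5: Conclusion.** Let $\xi_n'$ be $S_h\xi_n$ evaluated at the dataset $\tilde D$. Under $\mathbb P_h$, the variable $Z-h$ is standard normal and has posterior $S_h\xi_n$. By (9) and Lemma 1(i), the sequence $\xi_n'$ is therefore tight.

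By (7),

$$\xi_n(e^{itz})=e^{itW(D)}\psi_N+o_{\mathbb P}(1).$$

By (9), we may replace the $\mathbb P_h$-posterior with the $\tilde{\mathbb P}$-posterior. Applying (7) under $\tilde{\mathbb P}$ then gives

$$\xi_n'(e^{itz})=e^{it(W(\tilde D)-h)}\tilde\psi+o_{\mathbb P}(1).$$

By (10) and (13), these two expressions differ by $o_{\mathbb P}(1)$. Lemma 1(ii) yields $\xi_n'\Rightarrow\xi$. Thus, for bounded continuous $H$,

$$\mathbb E\big[L_h(\xi_n)H(S_h\xi_n)\big]=\mathbb E_hH(S_h\xi_n)=\mathbb EH(\xi_n')+o(1)\to\mathbb EH(\xi).$$

The left side converges to $\mathbb E[L_h(\xi)H(S_h\xi)]$, since $L_h(\xi_n)$ is bounded in $L^2$. This proves (4) for bounded continuous $H$. It is an equality of finite measures on $\mathcal M$, so it extends to bounded measurable $H$. ∎

*Proof of Remark 3.* The randomness of $N$ was used only in (11). Let $N=n$ and $j=\lfloor n/3\rfloor$. Replace the condition $M^3\le m/\sqrt n$ by $M^3=o(\sqrt n)$ and $M^2|I_j^{fa}|=o(\sqrt n)$. The increments $I(\Theta;Y_{i+1}\mid Y_1,\dots,Y_i)$ are nonincreasing in $i$. Pinsker's inequality therefore gives, for large $n$,

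$$\mathcal R_{n-r}-\mathcal R_{n+r}\le2I(\Theta;Y_{n-r+1},\dots,Y_{n+r}\mid Y_1,\dots,Y_{n-r})\le4r\,|I^{fa}_j|/j\to0 .\qquad∎$$

## Appendix C: Consequences of Shift Stability

Let $\xi$ satisfy $\mathbb E\xi=\gamma$ and (4). Put $b=G/\delta$, which is independent of $\xi$ and has density $w(b)=\delta\varphi(\delta b)$. Define $\zeta=S_{-b}\xi$.

**Lemma 2.** *Given $\zeta$, the variable $b$ has density proportional to $w(b)L_b(\zeta)$. Both $p^F(\xi)$ and $p^\circ(\xi)$ are uniform given $\zeta$. Moreover, for every measurable set $E\subset\mathcal M$,*

$$\mathbb E\big[L_h(\xi)\mathbf 1\{\zeta\in E\}\big]\le\mathbb P(\zeta\in E)+|h|\delta .\tag{14}$$

*Proof.* For bounded measurable $H$, apply (4) with $h=u$ to the function $\xi\mapsto H(u,S_{-u}\xi)$. This gives

$$\mathbb EH(b,\zeta)=\int w(u)\,\mathbb EH(u,S_{-u}\xi)\,du=\mathbb E\int w(u)L_u(\xi)H(u,\xi)\,du,$$

which proves the first claim.

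Now let $a\sim q$. By (2), the density of $u=b+a$ given $(\xi,b)$ is proportional to $w(u)L_{u-b}(\xi)$, and hence to $w(u)L_u(\zeta)$. So $b$ and $b+a$ are conditionally i.i.d. given $\zeta$. The same follows for $\xi=S_b\zeta$ and $S_a\xi=S_{b+a}\zeta$.

Consequently, $p^\circ$ is the conditional distribution function of $b$, evaluated at $b$. Similarly, $p^F$ is the conditional survival function of $F(\xi)+\delta G'$, evaluated at that variable. Both conditional laws are continuous, so both $p$-values are conditionally uniform.

Finally, $\zeta=S_{-b-h}S_h\xi$. By (4), the left side of (14) equals $\mathbb P(S_{-b-h}\xi\in E)$. The laws of $b+h$ and $b$ are within $|h|\delta$ in total variation, which proves (14). ∎

**Lemma 3.** *Let $z_1,\dots,z_J$ be independent draws from $\xi$. There is a proper prior $\nu_\zeta$ with the following property. The law of $(z_1,\dots,z_J)$ given $\zeta$ is at expected total variation distance at most $(2J+1)\delta$ from the corresponding law in the normal location model with prior $\nu_\zeta$.*

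*Proof.* Let $z$ be one draw from $\xi$, and put $s=b+z$. By Lemma 2 and (1), the law of $(b,s)$ given $\zeta$ is proportional to

$$w(b)\,\varphi(s-b)\,\frac{\zeta(ds)}{\varphi(s)}\,db .$$

Reweight this law by $Q=w(s)/w(b)$ and normalize. In the new law, $\vartheta=-s$ and $X=-b$ follow a normal location model, and $z=X-\vartheta$. The prior of $s$ is proportional to $w(s)\zeta(ds)/\varphi(s)$, which has finite mass because $\zeta\in\mathcal M$.

Unconditionally, $z\sim\gamma$ is independent of $b$. Hence

$$\mathbb E|Q-1|=\mathbb E\int|w(u+z)-w(u)|\,du\le\mathbb E|z|\,\|w'\|_1\le\delta .$$

Write $\bar Q=\mathbb E[Q\mid\zeta]$. The expected total variation distance between the two conditional laws of $(b,s)$ is

$$\tfrac12\mathbb E|Q/\bar Q-1|\le\tfrac12\big(\mathbb E|1-\bar Q|+\mathbb E|Q-1|\big)\le\delta .$$

The marginals of $b$ are thus at expected distance at most $\delta$, and the conditionals of $s$ given $b$ at expected distance at most $2\delta$. Taking $J$ conditionally independent copies of $s$ gives the bound. ∎

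**Lemma 4.** *Let $F=\log L_h$ and $\tau^*=\mathbf 1\{p^F(\xi)\le\alpha\}$. If $\tau'\in[0,1]$ is a function of $(\xi,b)$ with $\mathbb E[\tau'\mid\zeta]\le\alpha$, then*

$$\mathbb E[L_h(\xi)\tau^*]\ge\mathbb E[L_h(\xi)\tau']-2\delta .$$

*Proof.* Put $L'=L_h(\xi)e^{\delta G'}$. By the proof of Lemma 2, $\tau^*=\mathbf 1\{L'\ge c(\zeta)\}$ for some $c(\zeta)>0$, and $\mathbb E[\tau^*\mid\zeta]=\alpha$. Since $(\tau^*-\tau')(L'-c(\zeta))\ge0$, conditioning on $\zeta$ gives $\mathbb E[L'(\tau^*-\tau')]\ge0$. It remains to note that

$$\mathbb E|L'-L_h(\xi)|=\mathbb E|e^{\delta G'}-1|=e^{\delta^2/2}(2\Phi(\delta)-1)\le2\delta .\qquad∎$$

## Appendix D: Proofs of Theorems 1–4

By tightness, it suffices to prove each assertion along subsequences for which $\xi_n\Rightarrow\xi$. Proposition 1 lets us apply Appendix C to $\xi$.

The empirical distribution $\hat\xi_n$ of $B_n$ draws also has mean measure $\gamma$, and $\mathbb E|\hat\xi_n(e^{itz})-\xi_n(e^{itz})|^2\le1/B_n$. Lemma 1 gives $(\xi_n,\hat\xi_n)\Rightarrow(\xi,\xi)$. The arguments below therefore cover both versions of the $p$-values.

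*Proof of Theorem 1.* The law of $(Z_1,\dots,Z_J)$ converges to that of $(z_1,\dots,z_J)$. Averaging Lemma 3 over $\zeta$ shows that this limit is within $(2J+1)\delta$ of $\mathcal N_J$ in total variation. Since $\delta$ is arbitrary, the result follows. ∎

*Proof of Theorem 2.* By Lemma 1(iii) and the continuous mapping theorem, the $p$-values converge to $p^F(\xi)$ and $p^\circ(\xi)$. These are uniform by Lemma 2. ∎

*Proof of Theorem 3.* Write $L=L_h(\xi)$. The likelihood ratio of the data and all auxiliary draws is $L_h(\xi_n)$, which is bounded in $L^2$. Since $p^F(\xi)$ has no atom at $\alpha$,

$$\mathbb P_h(p^F\le\alpha)\to\mathbb E[L\tau^*].$$

(a) Let $\bar\tau=\int\tau\,d\xi^{\otimes J}$. Upper semicontinuity and the portmanteau theorem give $\limsup\mathbb E_h\tau(Z_1,\dots,Z_J)\le\mathbb E[L\bar\tau]$. By Lemma 3 and the level condition on $\tau$,

$$\mathbb E\big(\mathbb E[\bar\tau\mid\zeta]-\alpha\big)_+\le(2J+1)\delta .$$

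Put $\tau'=\bar\tau\min\{1,\alpha/\mathbb E[\bar\tau\mid\zeta]\}$. This test has conditional level at most $\alpha$. Also $0\le\bar\tau-\tau'\le1$ and $\mathbb E(\bar\tau-\tau')\le(2J+1)\delta$. By the Cauchy–Schwarz inequality,

$$\mathbb E[L(\bar\tau-\tau')]\le e^{h^2/2}\sqrt{(2J+1)\delta}.$$

Lemma 4 completes the proof.

(b) Pass to a further subsequence along which $(\xi_n,\tau_n)\Rightarrow(\xi,\tau_\infty)$, and put $\bar\tau=\mathbb E[\tau_\infty\mid\xi]$. Then $\mathbb E\bar\tau\le\beta$ and $\mathbb E_h\tau_n\to\mathbb E[L\bar\tau]$.

Let $\tau'=\bar\tau\,\mathbf 1\{\mathbb E[\bar\tau\mid\zeta]\le\alpha\}$, which has conditional level at most $\alpha$. By (14) and Markov's inequality,

$$\mathbb E[L(\bar\tau-\tau')]\le\beta/\alpha+|h|\delta .$$

Apply Lemma 4 again. ∎

*Proof of Theorem 4.* Write $\xi={\rm normal}(\bar z,\rho)$. Since $\mathbb E\xi=\gamma$, characteristic functions show that $\bar z\sim{\rm normal}(0,1-\rho)$. Direct calculation gives

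$$L_a(\xi)=e^{a\bar z-a^2(1-\rho)/2},\qquad S_a\xi={\rm normal}\big(\bar z-a(1-\rho),\rho\big),\qquad F_{\rm pp}(\xi)=\frac{\bar z}{\sqrt{1+\rho}} .$$

The limit of $p_T$ has a continuous distribution. By Pólya's theorem, $p_T^{\rm cal}$ converges jointly with $\xi_n$ to $\Phi(-\bar z/\sqrt{1-\rho})$.

The density $q$ is normal with mean $(\bar z-\delta G)/(1-\rho+\delta^2)$ and variance $1/(1-\rho+\delta^2)$. For each summary in the statement, $F(S_a\xi)-F(\xi)=-ca$ with a constant $c>0$. As $\delta\to0$, both $p^F(\xi)$ and $p^\circ(\xi)$ therefore converge almost surely to $\Phi(-\bar z/\sqrt{1-\rho})$. This proves the first assertion for $h=0$. The case of general $h$ follows from the Cauchy–Schwarz inequality and $\mathbb EL_h(\xi_n)^2\le e^{h^2}$.

Under the limit of $\mathbb P_h$, we have $\bar z\sim{\rm normal}(h(1-\rho),1-\rho)$. The limiting rejection region is $\{\bar z\ge z_\alpha\sqrt{1-\rho}\}$, which has the stated power. For $h>0$, the likelihood ratio $L_h(\xi_n)$ converges to a strictly increasing function of $\bar z$. The Neyman–Pearson test therefore has the same limiting power. ∎
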